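# Universally Consistent Nearest Neighbor Prediction with Arbitrary Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that nearest neighbor prediction needs no probabilistic assumption once the time of each observation is appended to its input. A weighted average of the neighbors' responses, with weights fixed in advance, has sublinear regret against every continuous function on every bounded sequence in $\mathbb R^d\times[0,1]$. The rule is therefore strongly universally consistent, for arbitrary responses, whenever the inputs satisfy Hanneke's continuous submeasure condition. Without the time coordinate this is false, however the number of neighbors is selected from past data, although online selection does suffice for stationary inputs. Selecting one integer online extends our rule to all learnable input processes. These results answer a question of Hanneke (2022).

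**Keywords:** statistical learning theory, universal consistency, nearest neighbors, individual sequences, stochastic processes, online learning

## 1. Introduction

In online prediction, a learner receives an input $X_t$, announces a prediction $\hat Y_t$, and is then shown the response $Y_t$. Its *regret* against a function $f_0$ is $\sum_{t\le T}\big(\ell(\hat Y_t,Y_t)-\ell(f_0(X_t),Y_t)\big)$, where $\ell$ is a loss function. It is *universally consistent* if the regret is $o(T)$ for every measurable $f_0$.

For i.i.d. data, Stone (1977) showed that it is enough to average the responses of the $k$ nearest neighbors. Hanneke (2022) showed that universal consistency remains possible with no assumption on the responses, under a weak condition on the inputs (Condition 1 below). His rule runs Hedge over a countable dense set of functions. He asked whether a familiar local averaging rule, such as $k$-nearest neighbors in finite dimension, can do the same, with regret minimization used only to select $k$.

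The usual arguments do not apply to this question. Arbitrary responses obey no law of large numbers, so there is no regression function to estimate. A nearest neighbor rule also minimizes no cumulative loss, so there is no evident potential function.

We show that the answer for ordinary nearest neighbors is negative, and that a small change makes it positive in a stronger form than was asked. The change is to measure distances between the points $(X_t,\ln t)$. Then $k$ need not be selected at all: a *fixed* average over $k$ has sublinear regret against continuous functions on *every* bounded sequence. In this sense Stone's theorem holds for individual sequences.

The proof compares the average over the $k$ nearest past points with the average over a cube in space and time, which includes the present and future responses. We show that the two nearly agree at most scales. Averaging over cubes is an orthogonal projection, so its regret is easy to bound.

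## 2. Formal Setup and Main Results

Inputs take values in $\mathbb R^d$. For a process $\mathbb X=\{X_t\}_{t\ge1}$, write $\hat\mu_{\mathbb X}(A)=\limsup_T\frac1T\sum_{t\le T}\mathbf 1_A(X_t)$.

**Condition 1** (Hanneke, 2021). $\mathbb E[\hat\mu_{\mathbb X}(A_k)]\to0$ whenever Borel sets $A_k$ decrease to $\emptyset$.

All stationary processes satisfy this condition. A rule is *strongly universally consistent* for a family of processes $(\mathbb X,\mathbb Y)$ if, for each process in the family and each measurable $f_0$,
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\big(\ell(\hat Y_t,Y_t)-\ell(f_0(X_t),Y_t)\big)\le0\quad\text{almost surely.}$$

Fix any norm $\|\cdot\|$ on $\mathbb R^{d+1}$. Given inputs $x_1,x_2,\dots$, put $z_t=(x_t,\ln t)$. For $t\ge2$ and $j\ge1$, let
$$k_{t,j}=\lceil 2^{-j}(t-1)\rceil,$$
and let $\mathcal N_{t,j}$ consist of the $k_{t,j}$ indices $s<t$ with the smallest $\|z_s-z_t\|$. Ties may be broken in any measurable way. For a real sequence $u$, let $(A_ju)(t)$ be the average of $u_s$ over $s\in\mathcal N_{t,j}$, and set $(A_ju)(1)=0$. Define
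$$h_j=\sum_{i\le j}\frac1i,\qquad J_t=\max\{1,\lceil\log_2t\rceil\},\qquad H_t=h_{J_t},\qquad q_{t,j}=\frac{\mathbf 1[j\le J_t]}{jH_t}.$$
Thus $q_t$ is a probability vector and $H_t\sim\ln\ln t$. For responses in $[0,1]$, our rule is
$$\hat y_t=\sum_j q_{t,j}\,(A_jy)(t).\tag{1}$$
This is a weighted nearest neighbor rule: the weight of a neighbor depends only on its rank and on $t$. Our main result is deterministic.

**Theorem 1.** *For every $R\ge1$ there is a constant $C$, depending only on $d$, the norm and $R$, with the following property. For every $T$, every sequence $(x_t,y_t)_{t\le T}$ in $\mathbb R^d\times[0,1]$, and every $L$-Lipschitz $f:\mathbb R^{d+1}\to[0,1]$, rule (1) satisfies*
$$\sum_{t\le T}(\hat y_t-y_t)^2-\sum_{t\le T}\big(f(x_t,\ln t)-y_t\big)^2\le\frac{C(1+L)\,T}{\sqrt{H_T}}+\#\{t\le T:\|x_t\|_\infty>R\}.$$

By uniform approximation, the regret on a bounded sequence is $o(T)$ against every continuous function of $x$. The theorem also allows the reference function to drift.

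For other losses we replace the average by a randomized vote. Let $(\mathcal Y,d_{\mathcal Y})$ be a separable metric space with a dense sequence $\tilde y_1,\tilde y_2,\dots$. Let $\ell:\mathcal Y^2\to[0,1]$ be measurable, with $|\ell(a,y)-\ell(a',y)|\le d_{\mathcal Y}(a,a')$. This includes every loss treated by Hanneke (2022). Put $u^i_s=\ell(\tilde y_i,Y_s)$ and $m_j=\lceil h_j^{1/5}\rceil$. In round $t$, draw $j$ from $q_t$ and predict $\tilde y_i$, $i\le m_j$, with probability proportional to
$$\exp\big(-m_j\,(A_ju^i)(t)\big).\tag{2}$$

**Theorem 2.** *Rule (1) under the squared loss, and rule (2) under any loss as above, are strongly universally consistent for the family of all $(\mathbb X,\mathbb Y)$ such that $\mathbb X$ satisfies Condition 1.*

The same holds on any separable metrizable input space if we give the rule the real feature $\Phi(x)=\sum_i3^{-i}\mathbf 1_{U_i}(x)$, where $\{U_i\}$ is a countable base. Indeed, $\Phi$ preserves Condition 1, and every real Borel function is a Borel function of $\Phi$, so the proof applies unchanged.

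Next we remove the time coordinate. Let $\bar Y_{t,k}$ be the ordinary $k$-nearest neighbor average, based on the Euclidean distances between $X_t$ and the earlier inputs. By *exponential weighting* of forecasters $i=1,2,\dots$ we mean averaging their predictions with weights proportional to $2^{-i}e^{-L_i/2}$, where $L_i$ is the cumulative squared loss of forecaster $i$ so far.

**Theorem 3.**

(a) *There are an independent process $\mathbb X$ on $[0,3]$ satisfying Condition 1 and a Borel function $f^\star$ with values in $\{0,1\}$ such that the following holds for $Y_t=f^\star(X_t)$. For any probability vectors $(\pi_{t,k})_{k<t}$ computed from $(X_s,Y_s)_{s<t}$ and independent randomness,*
$$\limsup_{T\to\infty}\frac1T\sum_{t=2}^T\Big(\sum_k\pi_{t,k}\bar Y_{t,k}-Y_t\Big)^2\ge\frac1{200}\quad\text{almost surely.}$$
*The same bound holds for the error rate of the majority vote with $k$ drawn from $\pi_t$.*

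(b) *Suppose $\mathbb X$ is stationary and its limiting empirical measure almost surely vanishes on all spheres. Then exponential weighting of the forecasters $\bar Y_{t,k_{t,j}}$, $j\ge1$, is strongly universally consistent under the squared loss for arbitrary responses in $[0,1]$.*

The assumption on spheres only excludes ties. It can always be arranged by appending an independent uniform coordinate to each input.

Finally, let SUOL be the set of input processes under which some rule is consistent for all noiseless responses $Y_t=f^\star(X_t)$. No rule can be universally consistent outside this set. For $M\ge1$, call round $t$ *light* if $X_t$ has occurred fewer than $M$ times before, and *heavy* otherwise. Forecaster $M$ runs rule (1) on the subsequence of light rounds, renumbered consecutively. In a heavy round it predicts the mean response of the earlier heavy rounds with the same input, or $0$ if there are none.

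**Theorem 4.** *Under the squared loss on $[0,1]$, exponential weighting of these forecasters is strongly universally consistent for $\{(\mathbb X,\mathbb Y):\mathbb X\in\mathrm{SUOL}\}$. No rule $\hat Y_t=\sum_{s<t}W_{t,s}Y_s$, with probability weights that are functions of $X_1,\dots,X_t$ alone, has this property.*

**Relation to prior results.** The existence of consistent rules for these families is known. Hanneke (2022) proved it under Condition 1. Blanchard and Jaillet (2023) proved it for SUOL when, for example, $\mathcal Y$ is totally bounded, and also treated powers of metrics. Both works rely on Hedge to produce the predictions. What is new here is that nearest neighbor averaging suffices, with no aggregation of experts in Theorems 1 and 2.

Earlier guarantees for nearest neighbor rules restrict the responses. Kulkarni, Posner and Sandilya (2002) allow arbitrary inputs, but require conditionally independent responses with a continuous mean. Dasgupta and So (2024) treat noiseless responses, and Bhattacharjee, So and Dasgupta (2025) a fixed conditional law, both under a smoothing assumption on the inputs. Biau, Bleakley, Györfi and Ottucsák (2010) aggregate rules with $k$ proportional to $t$, as in Theorem 3(b). They assume that the pairs are stationary and ergodic, and compete with predictors that use the whole past. For individual sequences, algorithms designed for Lipschitz classes attain polynomial rates (Hazan and Megiddo, 2007; Rakhlin and Sridharan, 2014). Theorem 1 does not compete with those rates.

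On the negative side, Hanneke (2021) showed that the one-neighbor rule can fail under Condition 1. Blanchard (2022) gave counterexamples for prescribed sequences $k_n=o(n/(\log n)^{1+\delta})$. Theorem 3(a) borrows from this line of work the device of approaching points with the opposite label. It defeats all selections of $k$ from past data with a single process.

Several other ideas have antecedents. Combining distance in time with distance in space is a known heuristic for concept drift (Žliobaitė, 2010). Comparing past and future averages at a random scale is the idea behind selective prediction (Drucker, 2013; Qiao and Valiant, 2019), where there are no inputs. Lemma 6 is a quantitative relative of Hochman's (2010) theorem on the mass of spheres. We prove it by a second moment argument using Stone's cones.

## 3. Proofs of the Theorems

The main work is the comparison with cube averages in Lemma 8. We first fix $T$ and $x_1,\dots,x_T$, and introduce some notation.

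Put $D=d+1$. Rescale the norm so that $\|v\|_\infty\le\|v\|\le\kappa\|v\|_\infty$, which does not change the rule. The letter $C$ denotes constants depending only on $d$, the norm and $R$. For a function $g$ on $\{1,\dots,T\}$, write $\langle g\rangle=\frac1T\sum_tg(t)$ and $\|g\|_2=\langle g^2\rangle^{1/2}$. Let $\chi(t)=\mathbf 1[\|x_t\|_\infty\le R]$.

Fix an integer $c$ with $2^c\ge4D$, and let $\xi$ be uniform on $[0,2^c)^D$. The *cubes of level* $l\ge-c$ are the sets $\xi+2^{-l}(v+[0,1)^D)$, $v\in\mathbb Z^D$. They are used only in the analysis. A union bound over coordinates gives, for any ball of radius $r$,
$$\mathbb P_\xi(\text{the ball meets more than one cube of level }l)\le2Dr2^l.\tag{3}$$
Let $Q_l(t)$ be the set of $s\le T$ for which $z_s$ lies in the same level-$l$ cube as $z_t$. Let $(E_lu)(t)$ be the average of $u$ over $Q_l(t)$. The operators $E_l$ are orthogonal projections onto increasing subspaces.

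For $l\ge0$ and $g\ge0$, define
$$N_l(t)=\#\{s\le t:\|z_s-z_t\|\le2^{-l-1}\},$$
$$(M_lg)(t)=\frac1{N_l(t)}\sum_{s\le T:\ \|z_s-z_t\|\le\kappa2^{c-l}}g(s),\qquad\rho_l=M_l1\ge1.$$

**Lemma 5.** *For $g\ge0$, $\langle(M_lg)^{3/4}\rangle\le C\langle g\rangle^{3/4}$. In particular, $\langle\rho_l^{3/4}\rangle\le C$.*

**Proof.** Tile $\mathbb R^D$ by cubes $P$ of side $2^{-l-1}/\kappa$. Let $G_P$ be the sum of $g(s)$ over all $z_s$ within distance $\kappa2^{c-l}$ of $P$. Each $s$ contributes to at most $C$ tiles, so $\sum_PG_P\le CT\langle g\rangle$.

If $z_t$ is the $i$-th point to arrive in $P$, then $N_l(t)\ge i$, and hence $(M_lg)(t)\le G_P/i$. So at most $G_P/\lambda$ points of $P$ have $M_lg>\lambda$. This gives $\langle\mathbf 1[M_lg>\lambda]\rangle\le\min\{1,C\langle g\rangle/\lambda\}$. Now integrate against $\frac34\lambda^{-1/4}\,d\lambda$. ∎

The next lemma says that, at most scales, all thin shells around a typical point contain few points.

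**Lemma 6.** *Let $\Lambda\ge0$ be an integer and $0<\delta\le2^{-\Lambda-2}$. For $0\le l\le\Lambda$, let $S_l(t)$ be a largest set of the form*
$$\{s\le T:\ r-\delta\le\|z_s-z_t\|\le r\},\qquad r\in[2^{-l-1},2^{-l}],$$
*and put $\sigma_l(t)=|S_l(t)|/(N_l(t)\rho_l(t))$. Then $\sum_{l=0}^\Lambda\langle\sigma_l\rangle\le C\sqrt{\Lambda+1}$.*

**Proof.** Let $r_l(t)$ be a radius defining $S_l(t)$. Draw $w$ uniformly from $\{1,\dots,T\}$. Given $w$ and $\xi$, draw $t_l$ uniformly from $Q_{l-c}(w)$, independently for $l=0,\dots,\Lambda$. Given $\xi$, the pair $(t_l,w)$ takes the value $(t,s)$ with probability
$$\frac{\mathbf 1[s\in Q_{l-c}(t)]}{T\,|Q_{l-c}(t)|}.$$
Because the cubes are nested, $(t_l,t_{l'})$ has this same law for every $l'>l$.

Let $B_l$ be the event $\{w\in S_l(t_l)\}$, and let $Z=\sum_l\mathbf 1_{B_l}$. We always have $|Q_{l-c}(t)|\le N_l(t)\rho_l(t)$. By (3), $S_l(t)\subseteq Q_{l-c}(t)$ with probability at least $1/2$. Hence $\langle\sigma_l\rangle\le2\mathbb P(B_l)$, and it suffices to bound $\mathbb EZ$.

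On $B_l$, write $z_{t_l}-z_w=\alpha_le_l$ with $\|e_l\|=1$. Then
$$\alpha_l\in[r_l(t_l)-\delta,\ r_l(t_l)]\subseteq[2^{-l-2},2^{-l}].$$
Partition the unit sphere into $\gamma\le C$ sets of diameter at most $1/2$. Call an ordered pair $(l,l')$ *aligned* if $B_l$ and $B_{l'}$ both occur and $e_l,e_{l'}$ lie in the same set. By the Cauchy–Schwarz inequality, there are at least $Z^2/\gamma$ aligned pairs.

Suppose $(l,l')$ is aligned and $l'\ge l+2$. Then $\alpha_{l'}\le\alpha_l$, and
$$\alpha_l-\alpha_{l'}\le\|z_{t_l}-z_{t_{l'}}\|=\|(\alpha_l-\alpha_{l'})e_l+\alpha_{l'}(e_l-e_{l'})\|\le\alpha_l-\alpha_{l'}/2.$$
Consequently
$$r_l(t_l)-\|z_{t_l}-z_{t_{l'}}\|\in[\alpha_{l'}/2,\ \alpha_{l'}+\delta]\subseteq[2^{-l'-3},2^{1-l'}].$$
The law of the left side does not depend on $l'$, and a real number belongs to at most five of the intervals on the right. Therefore $\sum_{l'\ge l+2}\mathbb P((l,l')\text{ is aligned})\le5$ for each $l$.

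Counting both orders, and the pairs with $|l-l'|\le1$, gives $\mathbb EZ^2\le13\gamma(\Lambda+1)$. ∎

We now compare $A_j$ with $E_j$ on one block of scales.

**Lemma 7.** *Let $n\ge1$ satisfy $2^{4n}\le T$, and put $a=\lfloor n/(4D)\rfloor$ and $b=4n$. For every $u\in[0,1]^T$,*
$$\frac1n\sum_{j=n+1}^{2n}\mathbb E_\xi\langle\chi\,|A_ju-E_ju|\rangle\le C\,\mathbb E_\xi\|E_bu-E_au\|_2+Cn^{-1/6}.$$

**Proof.** Put $\Lambda=2n+1$ and $\delta=\kappa2^{-b}$. The left side is at most $1$, so we may assume $n$ is large enough that $\delta\le2^{-\Lambda-2}$. Throughout, $n<j\le2n$. If $t\ge2^{-n}T$, then $2^{-j}(t-1)\ge1$, so
$$2^{-j-1}t\le2^{-j}(t-1)\le k_{t,j}\le2^{1-j}(t-1)\le2^{-n}T.\tag{4}$$

*Discarding a few rounds.* Let $r_{t,j}$ be the distance from $z_t$ to its $k_{t,j}$-th nearest past point. Call $t$ *regular* if $\chi(t)=1$, $t\ge2^{-n}T$, and $r_{t,j}\le2^{-2a}$ for all $j$ in the block. This does not depend on $\xi$.

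The box $[-R,R]^d\times[\ln T-n\ln2,\ln T]$ can be covered by $Cn2^{2aD}\le Cn2^{n/2}$ sets of diameter at most $2^{-2a}$. By (4), at most the first $2^{-n}T$ arrivals in each set can violate the bound on $r_{t,j}$. So the irregular rounds contribute at most $Cn2^{-n/2}$ to the left side. From now on, $t$ is regular.

*From ranks to radii.* Define $l(t,j)\ge0$ as the integer $l$ with $2^{-l-1}<r_{t,j}\le2^{-l}$. Some neighbor has index at most $t-k_{t,j}$, so the time coordinate gives
$$r_{t,j}\ge\ln\frac t{t-k_{t,j}}\ge\frac{k_{t,j}}t\ge2^{-j-1}.$$
Thus $l(t,j)\le\Lambda$: the $n$ scales of rank involve only $O(n)$ scales of distance.

If $l(t,j)=l$, then $N_l(t)-1$ past points are strictly closer than $r_{t,j}$, and all neighbors are within distance $2^{-l}$. Hence
$$N_l(t)\le k_{t,j}\le N_l(t)\rho_l(t).\tag{5}$$
By (4) and (5), at most $2+\log_2\rho_l(t)\le C\rho_l(t)^{1/6}$ values of $j$ have $l(t,j)=l$. For any nonnegative functions $F_l$, it follows that
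$$\sum_j\frac1T\sum_{t\text{ regular}}F_{l(t,j)}(t)\le C\sum_{l=0}^\Lambda\langle\rho_l^{1/6}F_l\rangle.\tag{6}$$

Now put $\Delta=E_bu-E_au$ and decompose
$$A_ju-E_ju=(E_au-E_ju)+(A_jE_au-E_au)+A_j\Delta+A_j(u-E_bu).$$

*First term.* Since $a\le j\le b$, we have $\langle|E_au-E_ju|\rangle\le\|\Delta\|_2$.

*Second term.* It is bounded by $1$ in absolute value, and vanishes at $t$ if $\mathcal N_{t,j}\subseteq Q_a(t)$. By (3), its expected absolute value is at most $2D2^{-a}$.

*Third term.* By Jensen's inequality and (5), $|A_j\Delta|\le(M_l\Delta^2)^{1/2}$ at $t$, where $l=l(t,j)$. Hölder's inequality and Lemma 5 give
$$\langle\rho_l^{1/6}(M_l\Delta^2)^{1/2}\rangle\le\langle\rho_l^{1/2}\rangle^{1/3}\langle(M_l\Delta^2)^{3/4}\rangle^{2/3}\le C\|\Delta\|_2.$$
By (6), this term contributes at most $C\|\Delta\|_2$ after averaging over $j$.

*Fourth term.* The function $u-E_bu$ is bounded by $1$ in absolute value and sums to zero on each set $Q_b(s)$. So $|A_j(u-E_bu)(t)|$ is at most the fraction of $s\in\mathcal N_{t,j}$ for which some $s'\in Q_b(s)$ lies outside $\mathcal N_{t,j}$. There are two cases.

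- If $s'\ge t$, then $\ln t-\ln s\le2^{-b}$, so $1\le t-s\le2^{-b}t$. By (4), such $s$ form a fraction at most $2^{j+1-b}\le2^{1-2n}$.
- If $s'<t$, then $\|z_{s'}-z_t\|\ge r_{t,j}$, so $r_{t,j}-\delta\le\|z_s-z_t\|\le r_{t,j}$. By (5), such $s$ form a fraction at most $\min\{1,\rho_l\sigma_l\}\le(\rho_l\sigma_l)^{1/3}$, where $l=l(t,j)$.

By (6), Hölder's inequality, and Lemmas 5 and 6, the second case contributes at most
$$\frac Cn\sum_{l=0}^\Lambda\langle\rho_l^{1/2}\sigma_l^{1/3}\rangle\le\frac Cn\sum_{l=0}^\Lambda\langle\rho_l^{3/4}\rangle^{2/3}\langle\sigma_l\rangle^{1/3}\le\frac Cn(\Lambda+1)^{2/3}\Big(\sum_{l=0}^\Lambda\langle\sigma_l\rangle\Big)^{1/3}\le Cn^{-1/6}.$$
The remaining errors $Cn2^{-n/2}$, $2D2^{-a}$ and $2^{1-2n}$ are also at most $Cn^{-1/6}$. ∎

The weights $q_{T,j}$ give comparable mass to all blocks. Orthogonality then lets us sum the last estimate.

**Lemma 8.** *For every $u\in[0,1]^T$,*
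$$\sum_jq_{T,j}\,\mathbb E_\xi\langle\chi\,|A_ju-E_ju|\rangle\le\frac C{\sqrt{H_T}}.$$

**Proof.** Let $K\ge0$ be the least integer with $2^{4\cdot2^K}>T$. Then $K\le CH_T$ and $J_T\le4\cdot2^K$. Apply Lemma 7 with $n=2^i$ for $0\le i<K$, and write $\Delta_i$ for the corresponding difference $E_bu-E_au$. The indices $j\le J_T$ outside these blocks have $\sum1/j\le1+\ln4$. Within a block, $1/j\le1/n$. So the sum in the statement is at most
$$\frac C{H_T}\Big(1+\mathbb E_\xi\sum_{i<K}\|\Delta_i\|_2\Big).$$
A level $l$ belongs to $(a,b]$ only if $l/4\le n<4Dl$, hence for at most $C$ values of $i$. The increments $E_lu-E_{l-1}u$ are orthogonal, so $\sum_i\|\Delta_i\|_2^2\le C$. Therefore $\sum_i\|\Delta_i\|_2\le C\sqrt K$. ∎

**Proof of Theorem 1.** We first replace $q_t$ by $q_T$. Their total variation distance is $1-H_t/H_T$. For $t\ge\sqrt T$ we have $J_T\le2J_t$, so $H_T-H_t\le1$. Hence, for any numbers $g_{t,j}\in[0,1]$,
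$$\frac1T\sum_{t\le T}\sum_jq_{t,j}g_{t,j}\le\sum_jq_{T,j}\,\frac1T\sum_{t\le T}g_{t,j}+\frac C{H_T}.\tag{7}$$
Pointwise in $t$,
$$(A_jy-y)^2\le(E_jy-y)^2+2\chi|A_jy-E_jy|+1-\chi.$$
Convexity, (7) and Lemma 8 now give
$$\|\hat y-y\|_2^2\le\sum_jq_{T,j}\,\mathbb E_\xi\|E_jy-y\|_2^2+\frac C{\sqrt{H_T}}+\langle1-\chi\rangle.$$
Identify $f$ with the sequence $f(z_t)$. Then $|E_jf-f|\le CL2^{-j}$. Since $E_j$ is an orthogonal projection,
$$\|E_jy-y\|_2^2\le\|E_jf-y\|_2^2\le\|f-y\|_2^2+CL2^{-j}.$$
Finally, $\sum_jq_{T,j}2^{-j}\le1/H_T$. ∎

To reach measurable functions we use a variant of the density lemma of Hanneke (2021). For a random set of rounds $\mathcal T$ and bounded Borel $g\ge0$, put
$$\nu(g)=\mathbb E\Big[\limsup_T\frac1T\sum_{t\le T,\ t\in\mathcal T}g(X_t)\Big].$$
Call $\nu$ *continuous* if $\nu(\mathbf 1_{A_k})\to0$ whenever $A_k\downarrow\emptyset$. For $\mathcal T=\mathbb N$, this is Condition 1.

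**Lemma 9.** *Suppose $\nu$ is continuous. Let $V\subset\mathbb R^m$ be compact and convex, and let $\psi:\mathbb R^d\to V$ be Borel. For every $\varepsilon>0$ there is a Lipschitz $\varphi:\mathbb R^d\to V$ with $\nu(\|\varphi-\psi\|_1)\le\varepsilon$.*

**Proof.** The functional $\nu$ is monotone and subadditive. If uniformly bounded Borel functions $g_k$ tend to $0$ pointwise, then $\{\sup_{i\ge k}|g_i|>\varepsilon\}\downarrow\emptyset$ for each $\varepsilon>0$, so $\nu(|g_k|)\to0$. Thus the closure of the bounded Lipschitz functions in the seminorm $\nu(|\cdot|)$ is closed under bounded pointwise limits. It therefore contains all bounded Borel functions. Approximate each coordinate of $\psi$, and compose with the Euclidean projection onto $V$. ∎

**Proof of Theorem 2.** Take $\mathcal T=\mathbb N$. Condition 1 implies that $\hat\mu_{\mathbb X}(\{\|x\|_\infty>R\})\downarrow0$ almost surely as $R\to\infty$. On this event, Theorem 1 shows that rule (1) has limiting average regret at most $0$ against every Lipschitz $\varphi:\mathbb R^d\to[0,1]$. The squared losses of $\varphi$ and $f_0$ differ by at most $2|\varphi-f_0|$. So the positive part of the limiting average regret against $f_0$ has expectation at most $2\nu(|\varphi-f_0|)$. By Lemma 9, it is zero almost surely.

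For rule (2), let $p_j(v)$ be the probability vector proportional to $(e^{-m_jv_i})_{i\le m_j}$. It satisfies the standard bounds
$$p_j(v)\cdot v\le\min_{i\le m_j}v_i+\frac{\ln m_j}{m_j},\qquad\|p_j(v)-p_j(v')\|_1\le2m_j\sum_{i\le m_j}|v_i-v_i'|.$$
Write $u=(u^i)_i$. Given the data, the expected loss in round $t$ is
$$\lambda_t=\sum_jq_{t,j}\,p_j\big((A_ju)(t)\big)\cdot u_t.$$
Apply (7), and apply Lemma 8 to each $u^i$ with $i\le m_{J_T}\le2H_T^{1/5}$. This gives
$$\langle\lambda\rangle\le\sum_jq_{T,j}\,\mathbb E_\xi\langle p_j(E_ju)\cdot u\rangle+CH_T^{-1/10}+\langle1-\chi\rangle.$$

Let $\varphi$ be a Lipschitz map from $\mathbb R^d$ to the probability simplex in $\mathbb R^m$, identified with the sequence $\varphi(X_t)$. The vector $p_j(E_ju)$ is constant on level-$j$ cubes. So for $m_j\ge m$,
$$\langle p_j(E_ju)\cdot u\rangle=\langle p_j(E_ju)\cdot E_ju\rangle\le\langle\varphi\cdot E_ju\rangle+\frac{\ln m_j}{m_j}=\langle E_j\varphi\cdot u\rangle+\frac{\ln m_j}{m_j}.$$
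As $j\to\infty$, the right side converges to $\langle\varphi\cdot u\rangle$, uniformly in $T$ and $\xi$. Also $q_{T,j}\to0$ as $T\to\infty$ for each fixed $j$. Letting $T\to\infty$ and then $R\to\infty$ yields $\limsup_T\langle\lambda-\varphi\cdot u\rangle\le0$ almost surely.

Given $f_0$ and $\varepsilon>0$, let $i(x)$ be the least $i$ with $d_{\mathcal Y}(\tilde y_i,f_0(x))<\varepsilon$. Choose $m$ with $\nu(\mathbf 1[i(\cdot)>m])\le\varepsilon$. Let $\psi(x)$ be the vertex of the simplex with index $\min\{i(x),m\}$, and take $\varphi$ from Lemma 9. Then
$$\varphi(X_t)\cdot u_t\le\ell(f_0(X_t),Y_t)+\varepsilon+\mathbf 1[i(X_t)>m]+\|\varphi(X_t)-\psi(X_t)\|_1.$$
Hence the positive part of $\limsup_T\frac1T\sum_t(\lambda_t-\ell(f_0(X_t),Y_t))$ has expectation at most $3\varepsilon$, and so vanishes almost surely. The strong law for bounded martingale differences replaces $\lambda_t$ by the realized loss. ∎

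**Proof of Theorem 3(a).** We build two nested families of intervals, such that every $k$ is misled in at least one of them.

*The intervals.* Let $b_u=2^{u+6}$, and consider strings $\omega=(\omega_1,\omega_2,\dots)$ with digits $\omega_u\in\{0,\dots,b_u-1\}$. Write $\omega|u$ for the prefix of length $u$. Call a digit *low* if it is less than $8$, and note that $\sum_{u\ge1}8/b_u=1/8$.

The $i$-th *child* of an interval $I=[p,p+\lambda]$ is $p+\lambda4^{-i}[1,5/4]$, for $i\ge1$. If $x$ lies in the $i$-th child, then the points within distance $x-p$ of $x$ lie in $p+\lambda4^{-i}[0,5/2]$. Therefore
$$\text{these points lie in }I\text{, and in no child of }I\text{ before the }i\text{-th}.\tag{8}$$

Assign an interval $I_\alpha$, with left endpoint $p_\alpha$, to every finite string $\alpha$ as follows. The empty string receives $[2,3]$. The strings of length one receive the first children of $[0,1]$, in order. The extensions of $\alpha$ by two digits receive the first children of $I_\alpha$, in lexicographic order.

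For an infinite string $\omega$ and $r\in\{0,1\}$, define a point $x(\omega,r)$. If the first low digit of $\omega$ is in position $u+1$, let $x(\omega,r)=p_{\omega|u}$. If there is no low digit, let $x(\omega,r)$ be the point common to all $I_{\omega|u}$ with $u\equiv r\pmod2$. If $x(\omega,r)\in I_\alpha$, then $\omega$ extends $\alpha$, and the point either equals $p_\alpha$ or lies in the child determined by $\omega$.

Let $f^\star$ be $0$ at $0$ and at all the points $p_\alpha$, and $1$ elsewhere. Then $f^\star(x(\omega,r))=1$ exactly when $\omega$ has no low digit.

*The process.* We proceed in stages. Let $S\ge1$ bound the number of rounds before the current stage. Choose $v$ with $b_1\cdots b_v\ge8S$, and then $w>v$ with $b_{v+2}\cdots b_w\ge S$. Put $n_u=b_{u+1}\cdots b_w$ for $u\le w$, and $n_{w+1}=0$.

The stage begins with $8n_0$ rounds at the point $0$. It continues with a *sweep* through the $n_0$ strings of length $w$, in lexicographic order. In each round of the sweep, extend the string to $\omega$ by fresh uniform digits, toss a fresh fair coin $r$, and set $X_t=x(\omega,r)$.

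The inputs are independent. Let $\mu$ be the law of $x(\omega,r)$ for uniform $\omega$ and $r$. The laws of the inputs of a sweep sum to $n_0\mu$, and the sweep is preceded by $8n_0$ zeros. Hence
$$\frac1T\sum_{t\le T}\mathbb P(X_t\in A)\le\mathbf 1_A(0)+\mu(A)\quad\text{for all }T.$$
By the strong law, the same bound holds almost surely for $\hat\mu_{\mathbb X}(A)$. This proves Condition 1.

*The errors.* Call a round of the sweep *clean* if its string of length $w$ has no low digit, and its prefix of length $v$ is not a prefix of any $\omega$ from an earlier stage. Cleanness is determined by the earlier random choices, and at least $3n_0/4$ rounds are clean.

Fix a clean round $t$ and any $k<t$. Suppose that $\omega$ has no low digit, which has conditional probability at least $7/8$. Then $Y_t=1$. We claim that $\bar Y_{t,k}\le1/4$ for at least one value of $r$.

If $k\le8n_1$, choose $u\in\{0,\dots,w-1\}$ with $8n_{u+2}<k\le8n_{u+1}$. Take $r\equiv u\pmod2$ and $\alpha=\omega|u$. The sweep has already visited $p_\alpha$ in $8n_{u+1}\ge k$ rounds, so all $k$ neighbors lie within distance $X_t-p_\alpha$ of $X_t$. By (8), the neighbors other than $p_\alpha$ are of two kinds.

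- Those from the current sweep lie in the same child of $I_\alpha$ as $X_t$, because the sweep has not reached the later children. There are at most $n_{u+2}$ of them.
- Those from earlier stages lie in $I_\alpha$. There are none if $u\ge v$, and at most $S\le n_{u+2}$ if $u<v$.

Thus $\bar Y_{t,k}\le2n_{u+2}/k\le1/4$. If $8n_1<k\le8n_0$, take $r=1$. The same argument with the interval $[0,1]$ and the point $0$ gives $\bar Y_{t,k}\le(n_1+S)/k\le1/4$. If $k>8n_0$, then $\bar Y_{t,k}\le(n_0+S)/k\le1/4$. This proves the claim.

So in a clean round, for every $k$, the event $\{Y_t=1,\ \bar Y_{t,k}\le1/4\}$ has probability at least $7/16$ given the past and $\pi_t$. The majority vote errs with at least this probability. The mixture $\hat Y_t=\sum_k\pi_{t,k}\bar Y_{t,k}$ makes the conditional mean of $Y_t(1-\hat Y_t)$ at least $21/64$. Its conditional squared loss is therefore at least $(21/64)^2>1/10$.

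The stage ends by round $10n_0$. At that time the average conditional loss is at least $3/400$, and the martingale strong law completes the proof. ∎

The remaining proofs use three results from the literature.

1. For predictions and responses in $[0,1]$, the cumulative squared loss of exponential weighting exceeds that of forecaster $i$ by at most $2i\ln2$. This is the standard bound for exp-concave losses (Cesa-Bianchi and Lugosi, 2006, Section 3.3).
2. On $n$ responses in $[0,1]$, the running mean has squared-loss regret at most $8(1+\ln n)$ against every constant (Cesa-Bianchi and Lugosi, 2006, Section 3.2).
3. A process in SUOL almost surely visits only $o(T)$ cells of any given countable measurable partition by time $T$ (Hanneke, 2021). For a process with this property, $\nu$ is continuous when $\mathcal T$ is the set of rounds in which an input occurs for the first time (Blanchard, Hanneke and Jaillet, 2023, Section 3).

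**Proof of Theorem 3(b).** By the ergodic theorem, the empirical measures of $\mathbb X$ almost surely converge weakly to a random probability measure $\mu$. Fix such a path, with $\mu$ vanishing on spheres. As in the proof of Theorem 2, it suffices to bound the regret against a Lipschitz $\varphi:\mathbb R^d\to[0,1]$.

Choose $T_n\to\infty$ along which the average regret tends to its limit superior and the empirical law of $(X_t,t/T_n,Y_t)_{t\le T_n}$ converges weakly to some $\Pi$. Under $\Pi$, the first two coordinates $(x,\tau)$ have law $\mu\otimes\mathrm{Leb}$. Put
$$\eta(x,\tau)=\mathbb E_\Pi[y\mid x,\tau],\qquad g(x,\tau)=\frac1\tau\int_0^\tau\eta(x,s)\,ds.$$
Let $g_j(x,\tau)$ be the $\mu$-average of $g(\cdot,\tau)$ over a ball centered at $x$ of measure $2^{-j}$. This ball is unique up to a null set.

Suppose $t_n/T_n\to\tau>0$ and $X_{t_n}\to x$. Then, weakly,
$$\frac1{T_n}\sum_{s<t_n}\delta_{X_s}\to\tau\mu,\qquad\frac1{T_n}\sum_{s<t_n}Y_s\delta_{X_s}\to\tau g(\cdot,\tau)\mu.$$
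Since spheres are null, every limit point of the $k_{t_n,j}$-th neighbor distance is the radius of a ball about $x$ of measure $2^{-j}$, and the prediction of forecaster $j$ tends to $g_j(x,\tau)$. By the extended continuous mapping theorem, its average loss along $T_n$ tends to $\int(y-g_j)^2\,d\Pi$.

The Lebesgue–Besicovitch differentiation theorem gives $g_j\to g$ almost everywhere. So by result 1, the limiting average loss of exponential weighting is at most $\int(y-g)^2\,d\Pi$. Since $\partial_\tau(\tau g^2)=2\eta g-g^2$ almost everywhere,
$$\int(y-g)^2d\Pi=\int y^2d\Pi-\int g(x,1)^2d\mu\le\int y^2d\Pi-\int\big(2\varphi(x)g(x,1)-\varphi(x)^2\big)d\mu=\int(y-\varphi)^2d\Pi.$$
The last quantity is the limiting average loss of $\varphi$. ∎

**Proof of Theorem 4.** Fix $M$, and let $\mathcal T$ be the set of light rounds. Each input occurs in at most $M$ of them, so $\nu$ is continuous by result 3. Apply Theorem 1 to the light subsequence, noting that $\max_{n\le T}n/\sqrt{H_n}=o(T)$. The first paragraph of the proof of Theorem 2, with this $\mathcal T$, shows that the regret against $f_0$ over the light rounds is almost surely at most $o(T)$.

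An input with $n\ge1$ heavy rounds has occurred $M+n$ times. By result 2, the regret over these heavy rounds is at most
$$8(1+\ln n)\le16\sqrt n\le8(M+n)/\sqrt M.$$
Summing over inputs, forecaster $M$ has limiting average regret at most $8/\sqrt M$. By result 1, exponential weighting satisfies this bound for every $M$. This proves the first assertion.

For the second, suppose that a rule with weights $W_{t,s}$ is consistent for the whole family. We construct a deterministic input sequence in stages $m=1,2,\dots$.

Continue the sequence built so far with independent uniform points of $[0,1]^d$, each repeated $m$ times. This process satisfies Condition 1, so it is in SUOL. If the responses are independent fair bits, the expected regret in round $t\ge2$ against the constant $1/2$ is $\frac14\mathbb E\sum_sW_{t,s}^2$. By consistency and the reverse Fatou lemma, the averages of these quantities tend to zero. We can therefore end stage $m$ after a complete block, at a time $T_m$, and fix a realization whose blocks have distinct new values, such that
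$$\sum_{t\le T_m}\sum_{s<t}W_{t,s}^2\le T_m/m^2.$$

The resulting sequence takes $o(T)$ distinct values by time $T$, so memorization shows that it is in SUOL. Define $f^\star$ by independent fair bits on these values, and by $0$ elsewhere. Let $Y_t=f^\star(X_t)$. No value occurs more than $m$ times by $T_m$, so for $2\le t\le T_m$ the Cauchy–Schwarz inequality gives
$$\mathbb E(\hat Y_t-\tfrac12)^2\le\frac m4\sum_sW_{t,s}^2.$$
Thus the expected average loss at time $T_m$ tends to $1/4$. By the reverse Fatou lemma, the rule is inconsistent for some realization of $f^\star$, a contradiction. ∎

## 4. Open Problems

We do not know the optimal regret of a rule with fixed rank weights. The factor $(\ln\ln T)^{-1/2}$ in Theorem 1 arises because Lemma 7 compares cubes whose sides differ by a power. It would also be interesting to identify the metric spaces in which the theorem holds, since Lemma 6 uses the linear structure of $\mathbb R^d$.

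Theorem 3(a) covers every selection of $k$ made before the current input is seen, which includes exponential weighting over $k$. It leaves the following case unresolved.

**Open Problem 1.** Is there a choice of $k_t$, depending on the past data and also on $X_t$, for which the ordinary average $\bar Y_{t,k_t}$ is strongly universally consistent for all $(\mathbb X,\mathbb Y)$ such that $\mathbb X$ satisfies Condition 1?

## References

- R. Bhattacharjee, G. So and S. Dasgupta. Consistency of the $k_n$-nearest neighbor rule under adaptive sampling. *NeurIPS*, 2025.
- G. Biau, K. Bleakley, L. Györfi and G. Ottucsák. Nonparametric sequential prediction of time series. *Journal of Nonparametric Statistics*, 22, 2010.
- M. Blanchard. Universal online learning: an optimistically universal learning rule. *COLT*, 2022.
- M. Blanchard, S. Hanneke and P. Jaillet. Contextual bandits and optimistically universal learning. arXiv:2301.00241, 2023.
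- M. Blanchard and P. Jaillet. Universal regression with adversarial responses. *Annals of Statistics*, 51, 2023.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- S. Dasgupta and G. So. Online consistency of the nearest neighbor rule. *NeurIPS*, 2024.
- A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5, 2013.
- S. Hanneke. Learning whenever learning is possible: universal learning under general stochastic processes. *Journal of Machine Learning Research*, 22, 2021.
- S. Hanneke. Universally consistent online learning with arbitrarily dependent responses. *ALT*, 2022. arXiv:2203.06046.
- E. Hazan and N. Megiddo. Online learning with prior knowledge. *COLT*, 2007.
- M. Hochman. A ratio ergodic theorem for multiparameter non-singular actions. *Journal of the European Mathematical Society*, 12, 2010.
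- S. Kulkarni, S. Posner and S. Sandilya. Data-dependent $k_n$-NN and kernel estimators consistent for arbitrary processes. *IEEE Transactions on Information Theory*, 48, 2002.
- M. Qiao and G. Valiant. A theory of selective prediction. *COLT*, 2019.
- A. Rakhlin and K. Sridharan. Online non-parametric regression. *COLT*, 2014.
- C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5, 1977.
- I. Žliobaitė. *Adaptive Training Set Formation*. Doctoral dissertation, Vilnius University, 2010.
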